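# A Short Proof of the Double Greedy Guarantee for Nonnegative Weakly Monotonic Set Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weakly-monotone set functions need be neither monotone nor submodular. Cui, Du, Xu and Yang showed that the deterministic double greedy algorithm is a $\frac{\widehat\gamma}{\widehat\gamma+2}$-approximation for the unconstrained maximization of a non-negative weakly-monotone function with weakly-monotone submodularity ratio $\widehat\gamma$. We give a simpler proof. The last element that the algorithm rejects shows that no superset of the output is better than the output, so the rejections need no further accounting. For the same algorithm and under the same hypotheses, the proof gives the larger ratio $\frac{\widehat\gamma}{\widehat\gamma+1}$. A three-element example shows that this is the exact worst-case ratio of the algorithm for every $\widehat\gamma\in(0,1]$.

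**Keywords:** Double greedy · Weak monotonicity · Submodularity ratio

## 1 Introduction

Diminishing returns underlie many guarantees for greedy algorithms. For a set function $f:2^N\to\mathbb R_{\ge0}$ on a finite ground set $N$, write

$$f(e\mid A)=f(A\cup\{e\})-f(A).$$

The function is *submodular* if $f(e\mid A)\ge f(e\mid B)$ whenever $A\subseteq B\subseteq N\setminus\{e\}$. It is *monotone* if no marginal gain $f(e\mid A)$ is negative.

For unconstrained maximization of non-negative submodular functions, Feige, Mirrokni and Vondrák [5] analyzed local search and showed that a ratio of $1/2+\epsilon$ requires exponentially many value queries. Buchbinder, Feldman, Naor and Schwartz [1] introduced double greedy, which has ratio $1/3$ in its deterministic form and $1/2$ in its randomized form. Das and Kempe [4] and Gong et al. [6] proposed ratios that measure how far a monotone function is from being submodular.

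Cui, Du, Xu and Yang [2] defined weakly-monotone functions and a ratio $\widehat\gamma$ for them. Their main theorem states that deterministic double greedy achieves $\widehat\gamma/(\widehat\gamma+2)$ on this class, with $2n+2$ queries and in $O(n)$ time, where $n=|N|$. The abstract of their journal paper [3] reports the same deterministic ratio, together with $\widehat\gamma/(\widehat\gamma+1)$ for a randomized algorithm. We use the definitions of [2] throughout.

The simplest earlier proof that we know is the one in [2], which adapts [1]. The algorithm maintains a growing set $S_i$ and a shrinking set $T_i$, and that proof follows the hybrid sets $(O\cup S_i)\cap T_i$, where $O$ is optimal. Its key lemma, which is sketched in [2], charges each loss of the hybrid to the gains of $S_i$ and $T_i$. It distinguishes cases by the decision of the algorithm, by membership in $O$, and by the sign of the change in the hybrid's value.

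**Our Results.** We consider non-negative weakly-monotone functions with ratio $\widehat\gamma$.

- We prove the main theorem of [2] without the hybrid sets and without its key lemma. The proof gives the stronger ratio $\widehat\gamma/(\widehat\gamma+1)$ for the unchanged deterministic algorithm (Theorem 1).
- We show that this ratio is exact for the algorithm, for every $\widehat\gamma\in(0,1]$ (Example 1).

With $S$ denoting the output, the proof consists of the two inequalities

$$f(O)-\frac{f(S)}{\widehat\gamma}\ \le\ f(O\cup S)\ \le\ f(S).$$

The idea of comparing $S$ with $O\cup S$ comes from the analysis of local search in [5]. The left inequality is a one-sided form of the telescoping argument of [1, 2]. The new observation is that the right inequality follows from the last rejection alone. This removes all charging of rejected elements, which is what costs the second $1/\widehat\gamma$ in the earlier bound $f(O)\le(1+2/\widehat\gamma)f(S)$.

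**Organization.** Section 2 recalls the definitions. Section 3 contains the algorithm, the proof and the matching example. Section 4 draws a further consequence from the proof.

## 2 Preliminaries

Let $N=\{e_1,\dots,e_n\}$, with $n\ge1$, be ordered arbitrarily. The task is to maximize $f:2^N\to\mathbb R_{\ge0}$ over all subsets of $N$, given a value oracle that answers in $O(1)$ time. We write $O$ for a maximizer and $OPT=f(O)$. The normalization $f(\emptyset)=0$ made in [2] is not needed. The next two definitions are those of [2], in marginal notation.

**Definition 1 (Weakly-monotone).** A function $f:2^N\to\mathbb R_{\ge0}$ is *weakly-monotone* if sets of different sizes have different values and, for all $A\subsetneq B\subseteq N$ and $e\in N\setminus A$,

$$f(e\mid A)>0\ \Longrightarrow\ f(B)\ne f(A),\tag{W1}$$

$$f(e\mid A)<0\ \Longrightarrow\ f(B)<f(A).\tag{W2}$$

In particular, $f(e\mid A)\neq0$ whenever $e\notin A$.

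**Definition 2 (Weakly-monotone submodularity ratio).** The *ratio* of a weakly-monotone function $f$ is the largest scalar $\widehat\gamma$ such that, for all $e\in N$ and $A\subseteq B\subseteq N\setminus\{e\}$,

$$f(e\mid A)>0\ \Longrightarrow\ f(e\mid A)\ge\widehat\gamma\,|f(e\mid B)|,\tag{R1}$$

$$f(e\mid A)<0\ \Longrightarrow\ f(e\mid A)\ge\frac1{\widehat\gamma}\,f(e\mid B).\tag{R2}$$

*Note 1.* Whenever the ratio exists, it lies in $(0,1]$. If some marginal gain is negative, (R2) with $B=A$ gives $1/\widehat\gamma\ge1$. Otherwise $\widehat\gamma$ is the least of the positive quotients $f(e\mid A)/f(e\mid B)$, one of which equals $1$.

## 3 The Deterministic-Greedy Algorithm

The algorithm examines the elements in order. Each element is either added to the lower set or deleted from the upper set, whichever gains more.

**Algorithm 1. Deterministic-Greedy** [1, 2]

1. Set $S_0=\emptyset$ and $T_0=N$.
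2. For $i=1,\dots,n$:
   - Compute $a_i=f(e_i\mid S_{i-1})$ and $b_i=-f(e_i\mid T_{i-1}\setminus\{e_i\})$.
   - If $a_i\ge b_i$, *accept* $e_i$: set $S_i=S_{i-1}\cup\{e_i\}$ and $T_i=T_{i-1}$.
   - Otherwise *reject* $e_i$: set $S_i=S_{i-1}$ and $T_i=T_{i-1}\setminus\{e_i\}$.
3. Return $S=S_n=T_n$.

We begin with a sign observation that is also part of the earlier analyses [1, 2].

**Lemma 1.** *Let $f$ be weakly-monotone with ratio $\widehat\gamma$. If $e_i$ is accepted, then $a_i>0$. If $e_i$ is rejected, then $b_i>0$.*

*Proof.* It suffices to show that $\max\{a_i,b_i\}>0$. We have $a_i\ne0$. If $a_i<0$, then (R2) for $S_{i-1}\subseteq T_{i-1}\setminus\{e_i\}$ gives $b_i\ge-\widehat\gamma a_i>0$. $\square$

**Theorem 1.** *Let $f$ be a non-negative weakly-monotone function with ratio $\widehat\gamma$. Algorithm 1 makes $2n+2$ queries, runs in $O(n)$ time, and returns a set $S$ with*

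$$f(S)\ \ge\ \frac{\widehat\gamma}{\widehat\gamma+1}\,OPT\ \ge\ \frac{\widehat\gamma}{\widehat\gamma+2}\,OPT.$$

*Proof.* First,

$$f(O\cup S)\le f(S).\tag{1}$$

This is trivial if $S=N$. Otherwise, let $e_j$ be the last rejected element. Then $T_{j-1}\setminus\{e_j\}=S$, so $f(e_j\mid S)=-b_j<0$ by Lemma 1, and (W2) gives (1).

Second, for every $i$,

$$f(O\cup S_{i-1})-f(O\cup S_i)\le\frac{f(S_i)-f(S_{i-1})}{\widehat\gamma}.\tag{2}$$

The right side is non-negative by Lemma 1, and the left side is zero unless $e_i\in S\setminus O$. In that case $a_i>0$, and (2) follows from (R1) for $S_{i-1}\subseteq O\cup S_{i-1}$.

Summing (2), and using (1) and $f(\emptyset)\ge0$, we obtain

$$f(O)\le f(O\cup S)+\frac{f(S)-f(\emptyset)}{\widehat\gamma}\le\Bigl(1+\frac1{\widehat\gamma}\Bigr)f(S).$$

Finally, the algorithm queries $f(\emptyset)$ and $f(N)$ at the start. It stores the values of its two current sets, so each iteration takes two new queries and $O(1)$ other operations. $\square$

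The following example shows that the constant cannot be improved for this algorithm.

*Example 1.* Fix $\gamma\in(0,1]$ and $\epsilon\in(0,1)$. On $N=\{e_1,e_2,e_3\}$ define $f$ as follows.

| $A$ | $\emptyset$ | $\{e_1\}$ | $\{e_2\}$ or $\{e_3\}$ | any pair | $N$ |
|---|---|---|---|---|---|
| $f(A)$ | $0$ | $1+2\epsilon$ | $1+\epsilon+1/\gamma$ | $1+\epsilon$ | $\epsilon$ |

The marginal gains exceed $1$ at the empty set. They equal $-\epsilon$ at $\{e_1\}$, $-1/\gamma$ at the other singletons, and $-1$ at the pairs. Thus $f$ is strictly decreasing under inclusion on non-empty sets. Sets of different sizes have different values, so $f$ is weakly-monotone.

Condition (R1) holds with the scalar $\gamma$, because every negative marginal gain has absolute value at most $1/\gamma$. For a scalar $c>0$, condition (R2) amounts to $c\le1$, $c\epsilon\le1$ and $c/\gamma\le1$. Hence $\widehat\gamma=\gamma$.

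The algorithm computes

$$(a_1,b_1)=(1+2\epsilon,\,1),\qquad(a_2,b_2)=(-\epsilon,\,1),\qquad(a_3,b_3)=(-\epsilon,\,\epsilon),$$

and returns $S=\{e_1\}$. Therefore

$$\frac{f(S)}{OPT}=\frac{1+2\epsilon}{1+\epsilon+1/\gamma}\ \longrightarrow\ \frac{\gamma}{\gamma+1}\qquad(\epsilon\to0).$$

*Note 2.* At $\widehat\gamma=1$ the exact ratio is thus $1/2$. The tightness of $1/3$ for submodular functions [1], which is invoked in [2], does not carry over to this class. Condition (W2) is an additional restriction, and so is the absolute value in (R1). For instance, the values $0,2,10,1$ on $\emptyset,\{x\},\{y\},\{x,y\}$ define a submodular weakly-monotone function with $\widehat\gamma=2/9$. This also shows that Lemma 1(b) of [2], which we do not use, fails as stated.

## 4 Discussion

The proof of Theorem 1 uses only two facts about $S$. It is built from $\emptyset$ by insertions of positive gain, and either it equals $N$ or some further insertion has negative gain. For any non-negative weakly-monotone $f$ with ratio $\widehat\gamma$, such a set can be found without the upper sets $T_i$.

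Let $P_i=\{e_1,\dots,e_i\}$, with $P_0=\emptyset$, and let $d_i=f(e_i\mid P_{i-1})$. If $d_i<0$ and $j>i$, then (W2) gives $f(e_j\mid P_{i-1})<0$, and (R2) then gives $d_j<0$. So all positive terms of $d_1,\dots,d_n$ precede all negative ones. The best prefix $P_k$ therefore has both properties above, and

$$f(P_k)\ge\frac{\widehat\gamma}{\widehat\gamma+1}\,OPT.$$

This prefix can be found with one parallel round of $n+1$ queries. It can also be found with at most $2\lceil\log_2(n+1)\rceil$ queries, by binary search on the sign of $d_i$. The first option gives a parallel algorithm of the kind proposed as future work in [2].
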